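# Ranking erasure channels by guesswork for all passwords (the role of integer moments)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two listeners overhear a password through different erasure channels, with noise independent of the password, and each guesses the missing characters. When the characters are i.i.d., the law of the number of erasures is known to decide whose guesswork moments grow faster. We determine when a finite criterion ranks the channels for all password distributions at once. Let the noise be i.i.d. across frames of $d$ characters and consider the moment of order $\alpha>0$. If $\alpha$ is an integer or $\alpha\ge d-2$, one channel is no harder than the other exactly when it is no more likely to erase all of any given set of positions. For every other $\alpha$, no comparison of finitely many noise averages gives the ranking, and if such an $\alpha$ is irrational, neither does any finite system of polynomial inequalities. This is so even for binary passwords and a Bernoulli reference channel. For stationary, irreducible, aperiodic hidden Markov noise, the criterion is valid precisely at the integer moments.

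## I. Introduction

This paper asks which statistics of an erasure channel govern the difficulty of guessing a password when nothing is assumed about the password's distribution. For a concrete case, take an engineer who installs a friendly jammer beside a wireless lock. The jammer shapes the erasures seen by the lock and by an eavesdropper. The passwords are issued by someone else, and may contain check digits, repeated fields or natural language. By comparing finitely many averages of the two noise processes, can the engineer decide whether the lock's task is always at most as hard as the eavesdropper's?

Christiansen, Duffy, du Pin Calmon and Médard [1] showed that the mean number of erasures is not enough. For i.i.d. characters they proved that the $\alpha$-th moment of the guesswork has growth rate $\Lambda_N(\Lambda_G(\alpha))$. Here $\Lambda_N$ and $\Lambda_G$ are the scaled cumulant generating functions of the number of erasures and of the log-guesswork of a whole string.

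We find how far such a comparison can be carried for arbitrary sources, keeping the noise independent of the source. Suppose the noise is i.i.d. across frames of $d$ characters. Theorem 1 shows that $2^d-1$ joint erasure probabilities settle the comparison when $\alpha>0$ lies in

$$\mathbb N\cup[d-2,\infty).\tag{1}$$

Theorem 2 is the matching lower bound. At every other $\alpha>0$, infinitely many linear conditions are needed, and at the irrational ones no finite polynomial description exists. This already happens with frames of three bits. Corollary 1 treats hidden Markov noise.

Later work on guessing with side information, such as [4], [5], [6], evaluates exponents for a given source and channel. Our comparison is instead a Rényi version of the "more capable" order of Körner and Marton [7]. The closest work we know is that of Hirche [8], who studies such orders for memoryless binary-input symmetric-output channels. He finds that they simplify at Rényi orders $1/2$ and $1/3$, which correspond to $\alpha=1$ and $\alpha=2$.

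For erasure channels the problem reduces to linear inequalities between Tsallis entropies of index $q=1+\alpha$. These entropies obey the Shannon inequalities [9], [10], which serve as an outer bound in [11]. Our results identify, for every number of variables and every $q>1$, whether finitely many inequalities generate all the others (Corollary 2). In comparison, classical Rényi entropies obey no homogeneous inequalities beyond non-negativity and monotonicity [12]. The Shannon entropy region is not polyhedral from four variables on [13], and a recent preprint shows that it is not semialgebraic [14].

Several ideas are borrowed. Pairing a family of inequalities with a curve of examples is the strategy of Matúš [13]. The Hessian identity in Lemma 2 adapts Choquet's argument that supermodular functions homogeneous of degree one are superadditive (see [15]). Expanding an integer power into independent samples is standard. The set (1) is also that of the FitzGerald–Horn theorem on Hadamard powers of $d\times d$ matrices [16], although we do not use that theorem.

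## II. Guesswork and the comparison of erasure channels

We first define the comparison and reduce it to a single frame. Let $\mathbb A=\{0,\dots,m-1\}$ with $m\ge2$, and write $[k]=\{1,\dots,k\}$. A *source* is any sequence of random strings $W_k\in\mathbb A^k$. A *channel* is a sequence of random sets $S_k\subseteq[k]$ of erased positions.

**Assumption 1.** The set $S_k$ is independent of $W_k$. The listener knows the law of $W_k$, and observes $S_k$ and the characters outside it.

The listener tests strings in decreasing order of conditional probability. The number of tests, $G(W_k|S_k)$, is the guesswork [2]. For $\alpha>0$ we write $\{S_k\}\preceq_{\alpha,m}\{S'_k\}$, and call the first channel *no harder*, if every source on $\mathbb A$ satisfies

$$\limsup_{k\to\infty}\frac1k\log\frac{E\big(G(W_k|S_k)^\alpha\big)}{E\big(G(W_k|S_k')^\alpha\big)}\le0 .$$

The value $m=\infty$ means that this holds for every finite alphabet.

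Throughout, $q=1+\alpha$. For a non-negative function $f$ on a product of $n$ finite sets, let $|f|$ be its total mass and $f_A$ its marginal on the coordinates $A\subseteq[n]$. Define

$$Z_f(S)=\sum_y f_{[n]\setminus S}(y)^q,\qquad S\subseteq[n].$$

**Proposition 1** (Arıkan [3]). *With $f(w)=P(W_k=w)^{1/q}$,*

$$(1+k\log m)^{-\alpha}E\big(Z_f(S_k)\big)\le E\big(G(W_k|S_k)^\alpha\big)\le E\big(Z_f(S_k)\big).$$

Arıkan states these bounds for a general observation $y$, in terms of $\sum_y(\sum_wP(w,y)^{1/q})^q$. Under Assumption 1 that sum equals $E(Z_f(S_k))$.

**Assumption 2.** The positions are divided into consecutive frames of length $d$. The erasure patterns of the frames are i.i.d., with an arbitrary law $\nu$ on the subsets of $[d]$.

We identify such a channel with $\nu$.

**Lemma 1.** *Under Assumptions 1 and 2, with $m$ finite, $\nu\preceq_{\alpha,m}\nu'$ if and only if*

$$\sum_{S\subseteq[d]}\big(\nu'(S)-\nu(S)\big)Z_f(S)\ge0\quad\text{for all }f:\mathbb A^d\to[0,\infty).\tag{2}$$

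*Proof.* Suppose (2) fails for $f$. Scale $f$ so that $f^q$ is a probability distribution, and let the source have i.i.d. frames with that law. As $Z$ is multiplicative over frames, Proposition 1 shows that the ratio of the moments grows exponentially.

Conversely, assume (2). Padding a string with zeros does not alter $Z$, so let $k$ be a multiple of $d$ and let $f\ge0$ be a function on $\mathbb A^k$. Single out one frame and fix the erasure pattern in all the others. For each value $y$ of the unerased characters in those other frames, sum $f$ over their erased characters to get a function $g_y\ge0$ on $\mathbb A^d$. Then $Z_f=\sum_yZ_{g_y}(S)$, where $S$ is the pattern in the chosen frame. By (2), changing the law of that frame from $\nu$ to $\nu'$ cannot decrease $E(Z_f)$. Change the frames one at a time and apply Proposition 1. ∎

The *joint erasure probabilities* of $\nu$ are $\phi_\nu(T)=\sum_{S\supseteq T}\nu(S)$. With $\Delta_TZ=\sum_{S\subseteq T}(-1)^{|T\setminus S|}Z(S)$, Möbius inversion gives

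$$\sum_S\nu(S)Z_f(S)=\sum_T\phi_\nu(T)\,\Delta_TZ_f.\tag{3}$$

For a function $f$ of $n$ coordinates put

$$F_n^q(f)=\Delta_{[n]}Z_f=\sum_{A\subseteq[n]}(-1)^{|A|}\sum_yf_A(y)^q .$$

When $|f|=1$, this is $q-1$ times the Tsallis co-information of the $n$ coordinates. Directly from the definitions,

$$\Delta_TZ_f=\sum_yF^q_{|T|}\big(f(\cdot,y)\big),\tag{4}$$

where $y$ fixes the coordinates outside $T$, and

$$F_n^q(f)=F^q_{n-1}\Big(\sum_zf(\cdot,z)\Big)-\sum_zF^q_{n-1}\big(f(\cdot,z)\big),\tag{5}$$

where $z$ fixes the last coordinate. For a positive integer $r$, expanding the powers and using inclusion–exclusion gives

$$F_n^r(f)=\sum f(x^1)\cdots f(x^r)\ge0.\tag{6}$$

This sum runs over the $r$-tuples of points that have no coordinate in which all $r$ agree.

## III. Ranking channels – general results

By (3), the role of the joint erasure probabilities depends on the sign of $F_n^q$. At non-integer $q$ we use the following formula in place of (6).

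Let $w$ be a strictly positive function, $x$ a point and $J$ a set of coordinates. For $\xi\in[0,1]^J$ put

$$U(\xi)=\sum_{x'}w(x')\prod_{i\in J:\,x_i'\ne x_i}\xi_i .$$

Then $0<U\le|w|$, and $U=w_A(x_A)$ at the vertex of the cube whose zero coordinates form the set $A$. Let $\psi$ be smooth on $(0,|w|]$. Differentiating $\psi(U)$ once in each variable and integrating over the cube yields

$$\sum_{A\subseteq J}(-1)^{|A|}\psi\big(w_A(x_A)\big)=\sum_\pi\int_{[0,1]^J}\psi^{(|\pi|)}(U)\prod_{B\in\pi}\partial_BU\,d\xi.\tag{7}$$

Here $\pi$ runs over the partitions of $J$, $|\pi|$ is the number of blocks, and $\partial_B=\prod_{i\in B}\partial/\partial\xi_i$. For empty $J$ both sides equal $\psi(|w|)$. Write $w[x,B]$ for the mass of the points that differ from $x$ in every coordinate of $B$. Then

$$0\le\partial_BU\le w[x,B].\tag{8}$$

**Lemma 2.** *Let $n\ge2$ and $q>n-1$, and let $r\ge q$ be an integer. There is a constant $c>0$, depending only on $n,q,r$, such that*

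$$F_n^q(f)\ge cF_n^r(f)\quad\text{whenever }|f|\le1 .$$

*In particular $F^q_n\ge0$. Moreover, merging two values of one coordinate never increases $F_n^q$.*

*Proof.* Put $\psi(u)=u^q-cu^r$ and $\chi(u)=u\psi''(u)$. Consider the derivatives of $\psi''$ of orders $0,\dots,n-2$, and those of $\chi$ of orders $1,\dots,n-1$. Since $q>n-1$, in each of them the term coming from $u^q$ has a strictly positive coefficient. As $u^r\le u^q$ on $(0,1]$, all these derivatives are non-negative there for every sufficiently small $c\ge0$.

For such a $c$, let $\Psi=F^q_{n-1}-cF^r_{n-1}$. We claim that

$$\Psi(g+h)\ge\Psi(g)+\Psi(h)\quad\text{if }g,h\ge0\text{ and }|g+h|\le1.\tag{9}$$

At a strictly positive $w$ with $|w|\le1$, the Hessian of $\Psi$ is

$$H_{xx'}=\sum_{A\subseteq J(x,x')}(-1)^{|A|}\psi''\big(w_A(x_A)\big),$$

where $J(x,x')\subseteq[n-1]$ is the set of coordinates in which $x$ and $x'$ agree. If $x\ne x'$, this set has at most $n-2$ elements, so $H_{xx'}\ge0$ by (7) and (8). The diagonal entries may be negative. However, (7) and (8) also give

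$$\rho_x:=\sum_{x'}H_{xx'}w(x')=\sum_{A\subseteq[n-1]}(-1)^{|A|}\chi\big(w_A(x_A)\big)\ge0 .$$

By continuity it suffices to prove (9) for strictly positive $g$ and $h$. For $s,t\in(0,1]$ put $w=sg+th$ and $\theta_x=sg(x)/w(x)\in(0,1)$. Using the symmetry of $H$,

$$\begin{aligned}
st\,\partial_s\partial_t\Psi(sg+th)&=\sum_{x,x'}H_{xx'}w(x)w(x')\,\theta_x(1-\theta_{x'})\\
&=\sum_x\rho_xw(x)\theta_x(1-\theta_x)+\frac12\sum_{x\ne x'}H_{xx'}w(x)w(x')(\theta_x-\theta_{x'})^2 .
\end{aligned}$$

Both sums in the last line are non-negative. Integrating $\partial_s\partial_t\Psi$ over $[\epsilon,1]^2$ and letting $\epsilon\downarrow0$ proves (9), because $\Psi(0)=0$.

Equations (5) and (9) now give $F^q_n(f)-cF_n^r(f)\ge0$. For the last assertion take $c=0$. Merging two values of the last coordinate, with slices $g$ and $h$, changes $F_n^q$ by $\Psi(g)+\Psi(h)-\Psi(g+h)\le0$. Symmetry extends this to every coordinate, and homogeneity removes the restriction on the mass. ∎

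**Theorem 1.** *Under Assumptions 1 and 2, let $\alpha>0$ and $2\le m\le\infty$. The condition*

$$\phi_\nu(T)\le\phi_{\nu'}(T)\quad\text{for every non-empty }T\subseteq[d]\tag{10}$$

*is necessary for $\nu\preceq_{\alpha,m}\nu'$. It is also sufficient if $\alpha$ is an integer or $\alpha\ge d-2$.*

*Proof.* Let $f$ equal $1$ at the zero string and at the indicator string of $T$, and vanish elsewhere. Then $Z_f(S)$ is $2^q$ if $T\subseteq S$ and $2$ otherwise. Hence (2) implies (10).

For sufficiency, note that $F_1^q(f)=|f|^q-\sum_x f(x)^q\ge0$. For $2\le n\le d$, either $q$ is an integer or $q>d-1\ge n-1$, so $F_n^q\ge0$ by (6) or by Lemma 2. By (4), every $\Delta_TZ_f$ is non-negative. Then (3) and (10) give (2). ∎

Condition (10) is the upper orthant order [17] on the erasure indicators. The numbers $\phi_\nu(T)$ are affine coordinates for $\nu$, so none of the $2^d-1$ inequalities can be dropped.

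For the remaining moments we need a second inequality. Let $q>1$ be a non-integer, put $n=\lceil q\rceil$, and suppose $d\ge n+1$. Define three linear forms on set functions:

$$a(Z)=\Delta_{[n]}Z,\qquad b(Z)=\Delta_{[n]}Z+\Delta_{[n+1]}Z,\qquad v(Z)=Z([n+1])-Z(\emptyset).$$

In what follows, $C$ and $c$ are positive constants that depend only on $q$ and may change from line to line.

**Lemma 3.** *For every non-negative $f$ on a product of $d$ finite sets and every $\lambda>0$,*

$$a(Z_f)\le C\big(\lambda^{q-n}\,b(Z_f)+\lambda^{q-1}\,v(Z_f)\big).\tag{11}$$

*Proof.* We first show that, for any non-zero $g\ge0$ of $n$ coordinates and any point $x$,

$$F_n^q(g)\le C\sum_\pi|g|^{q-|\pi|}\prod_{B\in\pi}g[x,B],\tag{12}$$

where $\pi$ runs over the partitions of $[n]$. By homogeneity and continuity, assume that $|g|=1$ and $g>0$.

Let $X$ have law $g$, and let $L$ be independent of $X$ and uniform on $[M]$. Put $X_i'=x_i$ if $X_i=x_i$, and $X'_i=(X_i,L)$ otherwise. The law $g'$ of $X'$ satisfies

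$$\sum_yg'_A(y)^q=g_A(x_A)^q+M^{1-q}\sum_{y\ne x_A}g_A(y)^q .$$

Since $g$ is obtained from $g'$ by merging values, Lemma 2 gives $F_n^q(g)\le F_n^q(g')$. Letting $M\to\infty$,

$$F_n^q(g)\le\sum_{A\subseteq[n]}(-1)^{|A|}g_A(x_A)^q .$$

Apply (7) to the right-hand side with $\psi(u)=u^q$. Here $\prod_i\xi_i\le U\le1$, so

$$U^{q-|\pi|}\le U^{q-n}\le\prod_i\xi_i^{\,q-n}.$$

The last function is integrable because $q-n>-1$. Together with (8), this proves (12).

The forms $a,b,v$ involve only subsets of $[n+1]$, so they are additive over the slices of $f$ that fix the remaining coordinates. We may therefore assume that $d=n+1$ and $|f|=1$. Put $f^z=f(\cdot,z)$ and $h=\sum_zf^z$. By (4) and (5),

$$a(Z_f)=\sum_zF_n^q(f^z),\qquad b(Z_f)=F_n^q(h),\qquad v(Z_f)=1-\sum_{x,z} f(x,z)^q .$$

Fix $x$ and apply (12) to each non-zero slice, distinguishing two cases.

- If $|f^z|\ge\lambda$, use $|f^z|^{q-|\pi|}\le|f^z|^{q-n}\le\lambda^{q-n}$.
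- If $|f^z|<\lambda$, bound the factor of the block containing $1$ by $f^z[x,\{1\}]$, and every other factor by $|f^z|$. Each term of (12) is then at most $\lambda^{q-1}f^z[x,\{1\}]$.

Since $\sum_z\prod_Bf^z[x,B]\le\prod_Bh[x,B]$, summing over $z$ gives

$$a(Z_f)\le C\Big(\lambda^{q-n}\sum_\pi\prod_{B\in\pi}h[x,B]+\lambda^{q-1}h[x,\{1\}]\Big).\tag{13}$$

Now average (13) over $x$ with law $h$. Let $X^0,\dots,X^n$ be independent samples from $h$. For $\pi=\{B_1,\dots,B_j\}$, the average of $\prod_lh[x,B_l]$ is the probability that, for each $l\le j$, $X^l$ differs from $X^0$ throughout $B_l$. On this event there is no coordinate in which all the samples agree. By (6) and Lemma 2, its probability is at most

$$F_n^{n+1}(h)\le CF^q_n(h)=C\,b(Z_f).$$

The average of $h[x,\{1\}]$ is $P(X^0_1\ne X^1_1)\le1-\sum f(x,z)^2$. This is at most $C\,v(Z_f)$, because $1-u\le C(1-u^{q-1})$ on $[0,1]$. This proves (11). ∎

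Recall that a set is *semialgebraic* if it is a finite Boolean combination of solution sets of real polynomial inequalities. Our main result shows that the range of moments in Theorem 1 cannot be enlarged, even if (10) is replaced by another finite list of linear conditions.

**Theorem 2.** *Under Assumptions 1 and 2, let $\alpha\in(0,d-2)$ be a non-integer and let $2\le m\le\infty$. Let $\nu'$ give positive probability to every pattern, as a Bernoulli channel with parameter $p\in(0,1)$ does. Put $\mathcal D_\alpha=\{\nu:\nu\preceq_{\alpha,m}\nu'\}$. Then:*

1. *Some $\nu$ satisfies (10) but is not in $\mathcal D_\alpha$.*
2. *The convex set $\mathcal D_\alpha$ is not a polytope.*
3. *If $\alpha$ is irrational, $\mathcal D_\alpha$ is not semialgebraic. If $\alpha$ is rational and $m$ is finite, it is semialgebraic.*
4. *For every $\beta>\alpha$, $\mathcal D_\beta\not\subseteq\mathcal D_\alpha$.*

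*Proof.* Here $n=\lceil\alpha\rceil+1\ge2$ and $d\ge n+1$, so Lemma 3 applies. We begin with binary sources that make (11) tight up to a constant.

For $u\ge0$ and $\epsilon\in(0,1]$, let $g_u$ on $\{0,1\}^n$ have mass $u$ at the origin and mass $\epsilon$ at each unit vector. Then

$$Z_{g_u}(S)=(u+|S|\epsilon)^q+(n-|S|)\epsilon^q .$$

As $n\ge2$, $\Delta_{[n]}$ annihilates the second term, and so

$$F_n^q(g_u)=q(q-1)\cdots(q-n+1)\int_{[0,\epsilon]^n}(u+\xi_1+\dots+\xi_n)^{q-n}\,d\xi .\tag{14}$$

The case $u=0$ follows by monotone convergence. The constant in front is positive and the exponent $q-n$ is negative.

Let $f_\epsilon$ on $\{0,1\}^d$ have mass $\epsilon$ at each of the first $n$ unit vectors, and mass $1$ at the $(n+1)$-th. A point mass has $F_n^q=0$. Hence, evaluating the three forms at $Z_{f_\epsilon}$,

$$a=F_n^q(g_0),\qquad b=F_n^q(g_1),\qquad v=(1+n\epsilon)^q-1-n\epsilon^q .$$

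With (14), this gives

$$a>b,\qquad a\ge c\,\epsilon^q,\qquad b\le C\epsilon^n,\qquad 0<v\le C\epsilon.\tag{15}$$

Identify a linear form on set functions with its vector of coefficients. Let $K$ be the cone of forms $\ell$ whose coefficients sum to zero and which satisfy $\ell(Z_f)\ge0$ for all $f\ge0$ on the permitted alphabets. Because $\nu'$ has full support, $\nu'-\eta\ell$ is a probability distribution for any zero-sum $\ell$ and small $\eta>0$. Lemma 1 therefore gives

$$K=\{\kappa(\nu'-\nu):\kappa\ge0,\ \nu\in\mathcal D_\alpha\}.\tag{16}$$

Each of $a,b,v$ has coefficients summing to zero.

*Part 1.* Take $\nu=\nu'-\eta\Delta_{[n+1]}$ with $\eta>0$ small. Then $\phi_\nu(T)=\phi_{\nu'}(T)-\eta$ for $T=[n+1]$, and the other joint erasure probabilities are unchanged. So (10) holds. At $f_\epsilon$ the sum in (2) equals $\eta(b-a)$, which is negative by (15).

*Parts 2 and 3.* Consider the planar section

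$$V=\{(s,t)\in[0,\infty)^2:sb+tv-a\in K\}$$

and its lower boundary $\tau(s)=\inf\{t:(s,t)\in V\}$. We claim that, for all large $s$,

$$c\,s^{-\gamma}\le\tau(s)\le C s^{-\gamma},\qquad\gamma=\frac{q-1}{n-q}=\frac{\alpha}{\lceil\alpha\rceil-\alpha}.\tag{17}$$

For the upper bound, choose $\lambda$ in (11) so that the coefficient of $b$ is $s$. For the lower bound, let $(s,t)\in V$ and test the inequality at $f_\epsilon$. With the constants of (15), choose $\epsilon^{n-q}=c/(2Cs)$. Then

$$tC\epsilon\ge a-sb\ge c\,\epsilon^q/2,$$

so $t$ is at least a constant multiple of $\epsilon^{q-1}$, and hence of $s^{-\gamma}$.

If $\mathcal D_\alpha$ were a polytope, then by (16) $K$ and $V$ would be polyhedra, and $\tau$ would be affine for large $s$. An affine function cannot be positive and tend to zero, so this contradicts (17).

If $\mathcal D_\alpha$ is semialgebraic, then so are $K$, $V$ and the graph of $\tau$. This follows from the Tarski–Seidenberg theorem, by which quantification over real variables preserves semialgebraicity [18]. A planar semialgebraic set with empty interior lies in the zero set of a non-zero polynomial. Thus

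$$\sum_{i,j}c_{ij}\,s^i\tau(s)^j=0$$

for all large $s$, with the $c_{ij}$ not all zero. If $\alpha$ is irrational then so is $\gamma$, and the exponents $i-j\gamma$ are distinct. By (17), one term then dominates all the others as $s\to\infty$, which is a contradiction.

If instead $\alpha$ is rational and $m$ is finite, then $u\mapsto u^q$ is semialgebraic and (2) quantifies over finitely many real variables. So $\mathcal D_\alpha$ is semialgebraic.

*Part 4.* Keep the forms $a,b,v$, and define $V$ and $\tau$ also at the moment $\beta$. If $\beta<\lceil\alpha\rceil$, then (17) holds at $\beta$ with a larger $\gamma$. If $\beta\ge\lceil\alpha\rceil$, then $F_{n+1}^{1+\beta}\ge0$ by (6) or Lemma 2, so $(1,0)\in V$ at $\beta$; by (15) this fails at $\alpha$. In both cases some point belongs to $V$ at $\beta$ but not at $\alpha$. Equation (16), which holds at both moments, completes the proof. ∎

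The noise model of [1] includes Markovian erasures, so we next replace Assumption 2. Call a channel *hidden Markov* if its erasure indicators are a function of the state of a stationary, irreducible, aperiodic, finite Markov chain. Write $\mathcal S\subseteq\mathbb N$ for its set of erased positions.

**Corollary 1.** *Under Assumption 1, fix $\alpha>0$ and $2\le m\le\infty$. The equivalence*

$$\mathcal S\preceq_{\alpha,m}\mathcal S'\iff P(T\subseteq\mathcal S)\le P(T\subseteq\mathcal S')\text{ for all finite }T$$

*holds for all pairs of hidden Markov channels if and only if $\alpha$ is an integer.*

*Proof.* Let $\alpha$ be an integer. The implication from right to left follows from Proposition 1 and from (3), (4) and (6), applied to the whole string.

For the other implication, suppose that $\mu=P(T\subseteq\mathcal S)>\mu'>P(T\subseteq\mathcal S')$. By convergence to stationarity, we can choose $L\ge\max T$ so that each event $\{T+jL\subseteq\mathcal S'\}$, $j\ge0$, has conditional probability at most $\mu'$ given the outcomes of the earlier ones.

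Let the source consist of $l$ independent blocks of length $L$. Each block is the zero string or the indicator of $T$, with odds $1:\epsilon^q$. Then $Z_f=z^M$, where $M$ counts the wholly erased translates of $T$ and $z=(1+\epsilon)^q/(1+\epsilon^q)>1$. On the first channel, Jensen's inequality gives $E(z^M)\ge z^{\mu l}$. On the second, $E(z^M)\le(1+\mu'(z-1))^l$. For small $\epsilon$ we have $z^\mu>1+\mu'(z-1)$, so $\mathcal S\not\preceq_{\alpha,m}\mathcal S'$.

Now let $\alpha$ be a non-integer. Take $d=\lceil\alpha\rceil+2$, let $\mathcal S'$ be Bernoulli with parameter $p\in(0,1)$, and take $\nu$ from part 1 of Theorem 2. Concatenate independent $\nu$-frames. After each frame, with probability $\delta$, insert one extra position that is erased with probability $p$. The stationary version $\mathcal S$ of this process is hidden Markov, since its chain has cycles of lengths $d$ and $d+1$.

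Conditioning on the frame boundaries and using (10) gives $P(T\subseteq\mathcal S)\le p^{|T|}$ for every finite $T$. On the other hand, the first $ld$ positions form exactly $l$ frames with probability at least a constant times $(1-\delta)^l$. Given that event, the source in the proof of Lemma 1 makes $E(Z_f)$ exceed its Bernoulli value by a factor $\rho^l$, where $\rho>1$ does not depend on $\delta$. Choosing $\delta>0$ with $(1-\delta)\rho>1$ shows that $\mathcal S\not\preceq_{\alpha,m}\mathcal S'$. ∎

The theorems can also be read as statements about the Tsallis entropies $H_q(X_A)=(1-\sum_yf_A(y)^q)/(q-1)$ of a random vector $X$ with law $f$.

**Corollary 2.** *Let $q>1$. The cone of homogeneous linear inequalities obeyed by the entropies $H_q(X_A)$, $\emptyset\ne A\subseteq[d]$, of all finitely valued $X_1,\dots,X_d$ is finitely generated if and only if $q$ is an integer or $q\ge d-1$. The same holds for binary variables.*

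*Proof.* As $(q-1)H_q(X_A)=Z_f([d])-Z_f([d]\setminus A)$, this cone is linearly isomorphic to the cone $K$ in (16). In the stated range it is polyhedral by Theorem 1. Outside that range it is not, by (17). ∎

## IV. Examples

The smallest instance of the failure of (10) can be checked by hand. Take $d=3$ and let $\nu'$ be Bernoulli with $p=1/2$. Let $\nu$ be uniform on the four patterns with an even number of erasures. For sets of size $1,2,3$, the joint erasure probabilities are $1/2,1/4,0$ under $\nu$ and $1/2,1/4,1/8$ under $\nu'$. By Theorem 1, $\nu$ is no harder than $\nu'$ for every source and every $\alpha\ge1$.

For i.i.d. characters this ranking holds at every $\alpha>0$. With $z=\exp(\Lambda_G(\alpha))\ge1$, the formula of [1] gives growth factors per frame whose difference is

$$\frac{(1+z)^3}{8}-\frac{1+3z^2}{4}=\frac{(z-1)^3}{8}\ge0 .$$

Now let each frame of the password independently consist of two fair bits and their parity. With $0,1,2,3$ erasures, the listener is left with $1,1,2,4$ equally likely candidates for the frame. Writing $t=2^\alpha$, the difference becomes

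$$\frac{4+3t+t^2}{8}-\frac{1+3t}{4}=\frac{(t-1)(t-2)}{8}.$$

This is negative exactly when $0<\alpha<1$. One check bit per frame therefore reverses the ranking at every positive moment that Theorem 1 leaves uncovered.

As a second example, we revisit the comparison in [1] between a fixed proportion of erasures and Bernoulli erasures. Let $\nu$ erase a uniformly chosen set of $j$ positions in each frame. Then

$$\phi_\nu(T)=\binom j{|T|}\Big/\binom d{|T|}\le(j/d)^{|T|},$$

with equality for single positions. At any moment in (1), this channel is thus no harder than the Bernoulli $p$ channel if and only if $j/d\le p$. The advantage of a fixed erasure count at equal average noise extends to all sources with memory. The stronger effect found in [1], in which the channel that is noisier on average is the easier one, can never hold for all sources at once.

## V. Conclusions

For noise that is i.i.d. across frames of length $d$ and independent of the password, we have identified the positive moments at which finitely many noise averages rank erasure channels for every source. They are the integers and the real numbers $\alpha\ge d-2$, and the averages are the joint erasure probabilities. The average guesswork is always among these moments. At every other moment, the cone of valid comparisons has a planar section whose boundary follows a power law with exponent $\alpha/(\lceil\alpha\rceil-\alpha)$. This rules out a finite linear description and, for irrational $\alpha$, a finite polynomial one.

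We have not treated $\alpha\le0$, or noise that depends on the password. We also leave open whether $\mathcal D_\alpha$ is semialgebraic for rational non-integer $\alpha<d-2$ when the alphabet is unrestricted.

## References

[1] M. M. Christiansen, K. R. Duffy, F. du Pin Calmon and M. Médard, "Guessing a password over a wireless channel (on the effect of noise non-uniformity)," arXiv:1311.1053, 2013.

[2] J. L. Massey, "Guessing and entropy," in *Proc. IEEE ISIT*, 1994.

[3] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

[4] J. Li, "Large deviations for conditional guesswork," arXiv:1809.10921, 2018.

[5] S. Salamatian, W. Huleihel, A. Beirami, A. Cohen and M. Médard, "Centralized vs decentralized targeted brute-force attacks: guessing with side-information," arXiv:2008.12823, 2020.

[6] A. Girish, A. P. Motter and E. Telatar, "Tail exponents of conditional guesswork via the method of types," arXiv:2608.17949, 2026.

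[7] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[8] C. Hirche, "Rényi partial orders for BISO channels," arXiv:2508.19951, 2025.

[9] Z. Daróczy, "Generalized information functions," *Information and Control*, vol. 16, 1970.

[10] S. Furuichi, "Information theoretical properties of Tsallis entropies," *J. Math. Phys.*, vol. 47, 2006.

[11] V. Vilasini and R. Colbeck, "Analysing causal structures using Tsallis entropies," arXiv:1907.02551, 2019.

[12] N. Linden, M. Mosonyi and A. Winter, "The structure of Rényi entropic inequalities," arXiv:1212.0248, 2012.

[13] F. Matúš, "Infinitely many information inequalities," in *Proc. IEEE ISIT*, 2007.

[14] "From Ruzsa–Szemerédi graphs to non-semialgebraicity of the entropy region," arXiv:2612.21228, 2026.

[15] M. Marinacci and L. Montrucchio, "On concavity and supermodularity," *J. Math. Anal. Appl.*, vol. 344, 2008.

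[16] C. H. FitzGerald and R. A. Horn, "On fractional Hadamard powers of positive definite matrices," *J. Math. Anal. Appl.*, vol. 61, 1977.

[17] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*, Springer, 2007.

[18] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
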